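# Superlinear convergence without semismoothness or growth conditions for composite, marginal and dual convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a globally convergent line-search algorithm for nondifferentiable convex minimization. It converges R-superlinearly when the objective is a subanalytic function of finitely many $C^\infty$ functions. The same holds for marginal functions and Lagrangian duals of convex programs with such data, although the algorithm never sees the inner variables. No semismoothness, BD-regularity, error bound or growth condition is assumed. The result also applies to $\phi$-regularizations and covers the setting of Fukushima and Qi. Lower bounds show that BD-regularity alone is insufficient, that $C^\infty$ cannot be replaced by any $C^r$, and that no better rate holds on the whole class.

## 1 Introduction

Fukushima and Qi [2] minimized a nondifferentiable convex function superlinearly by applying an approximate Newton method to its Moreau–Yosida regularization. They assumed that the gradient $g$ of the regularization is semismooth and BD-regular at the solution. Later work relaxed semismoothness [3] or replaced BD-regularity by error bounds [4, 5]. Other superlinear methods use a $\mathcal{VU}$-structure [6] or a sharp minimum [7]. Closest to our results is the method of Gebken and Ulbrich [8], which uses higher derivatives and is R-superlinear in the number of oracle calls for finite maxima of smooth functions. All these results need growth of some finite order away from the solution set.

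Zhang [1] extended the method of [2] to $\phi$-regularizations and a generalized Armijo rule, and asserted in his Theorems 3 and 4 that semismoothness can be dropped. The proof of estimate (20) there treats Taylor remainders at moving points as uniform. This is justified if $\nabla g$ is continuous near the solution, but then $g$ is semismooth. Kummer [9] showed that Newton's method can fail without semismoothness. Theorem 4 below shows that BD-regularity alone gives no superlinear rate for any deterministic line-search method.

In this paper we remove both hypotheses for three classes of convex functions:
$$\Phi(x),\qquad \min_w\Phi(x,w),\qquad \max_y\{\langle x,Ly-b\rangle-\Phi(y)\}.$$
Here $\Phi$ may be any convex function $h\circ c$ with $c\in C^\infty$ and $h$ continuous and subanalytic, subject only to coercivity. Thus $h$ may involve maxima, norms and eigenvalues. The minimum may be infinitely flat and need not be unique. The algorithm uses only approximate values and subgradients of the objective. To our knowledge, no published superlinear result covers any of these classes in full.

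For the first class, and for the regularizations in Corollary 1 under BD-regularity, every evaluation is counted. Otherwise a one-dimensional search counts as one operation, as in [1, 2], and we do not know whether its trial points can be counted too. Our rate is an R-rate, whereas [2] obtains a Q-rate from generalized Hessians. Arithmetic is not counted and the constants grow very quickly with the dimension, so the algorithm is a theoretical one.

The algorithm fits an Euler identity to sampled subgradients. For homogeneous functions this idea is due to Jacobson and Oksman [10]. Our main task is to prove that such an identity holds approximately at most scales. We transfer finiteness properties to $C^\infty$ data by Taylor approximation on small balls, following Yomdin [11]. The lower bounds use a resisting oracle, as in [12].

Section 2 introduces the line search and the function class. Section 3 states the algorithm and proves global convergence. Section 4 proves the superlinear rate and the lower bounds.

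## 2 A line search, $\phi$-regularization and admissible functions

We minimize a convex function $f:\mathbb R^n\to\mathbb R$ whose solution set is nonempty and bounded.

The kernels of [1] have the form $\phi(z,x)=\phi_0(z-x)$, where $\phi_0$ is strongly convex, has Lipschitz gradient, and attains its minimum $0$ at the origin. The $\phi$-regularization is
$$f_\phi(x)=\min_z\{f(z)+\phi_0(z-x)/\lambda\},\qquad\lambda>0,$$
with minimizer $p(x)$. It is convex and has the same minimizers and minimum as $f$. Its gradient $g(x)=-\nabla\phi_0(p(x)-x)/\lambda$ is Lipschitz. An $\varepsilon$-solution of the inner problem gives $f_\phi(x)$ within $\varepsilon$ and $g(x)$ within $O(\sqrt\varepsilon)$ [1, Propositions 1 and 2, Lemma 2].

Let $F$ be either $f$ or $f_\phi$. An *evaluation* at $x$ with tolerance $e$ returns a number within $e$ of $F(x)$ and a vector within $e$ of $\partial F(x)$. Fix a minimizer $\bar x$, and put $\bar F=F(\bar x)$ and $S(t)=\{F\le\bar F+t\}$. For $t>0$ this is a convex body, and
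$$(1-\theta)\bar x+\theta S(t)\subset S(\theta t)\qquad(0<\theta\le1).\tag{1}$$
We write $\mathbb B$ for the closed unit ball.

**Definition 1.** A pair $(x,A)$, with $A$ invertible, is a *$t$-frame of ratio $\Lambda$* if $x+A\mathbb B\subset S(t)\subset x+\Lambda A\mathbb B$.

For any triple $(x,A,t)$ we use the normalized objects
$$G(z)=\frac{F(x+Az)-\bar F}{t},\qquad E(\mu)=\{G\le\mu\},\qquad \bar z=A^{-1}(\bar x-x).$$

**Line search.** *Let $x$, a direction $u$, a number $t>0$ and a computed value $y_0$ of $F(x)$ be given. All tolerances are at most $t/64$. Accept the step $\sigma=1$ if the computed value at $x+u$ is at most $y_0+4t$. Otherwise bisect $[0,1]$ until the computed value at $x+\sigma u$ lies in $[y_0+2t,\,y_0+4t]$.*

The search terminates because $F$ is continuous.

"Subanalytic" will mean globally subanalytic. A *family* is a subanalytic function $a(\vartheta,y)$ with a finite-dimensional parameter $\vartheta$, and its *members* are the functions $a(\vartheta,\cdot)$. Families of sets are defined likewise. We use the following standard facts [13].

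- A fixed first-order construction, such as a composition or a supremum, applied to members and real parameters produces members of another family.
- Points can be selected subanalytically from nonempty subanalytic sets, uniformly in the parameters.
- The sets of a family split into boundedly many connected cells, which belong to a family. Members of a family of functions of one variable have boundedly many intervals of monotonicity.
- Continuous subanalytic functions are Hölder on compact sets.

**Definition 2.** A continuous function $\Phi:\mathbb R^m\to\mathbb R$ is *admissible* if, for every $r$ and every bounded set $X$, there is a family with the following property. For all small $\delta>0$ and all $y\in X$, some member differs from $\Phi$ by at most $\delta^r$ on $y+\delta\mathbb B$.

Sums, finite maxima and affine substitutions clearly preserve admissibility.

**Proposition 1.** (i) *Let $c$ be a $C^\infty$ map and let $h_1,\dots,h_l$ be continuous and subanalytic. Every continuous $\Phi$ with $\Phi(y)\in\{h_1(c(y)),\dots,h_l(c(y))\}$ for all $y$ is admissible.*

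(ii) *If $f$ and $\phi_0$ are admissible, so is $f_\phi$.*

**Proof.** (i) Let $T$ be the Taylor polynomial of $c$ at the center of the ball. If its degree is a large enough constant, Hölder continuity gives $|h_i\circ c-h_i\circ T|\le\eta:=\delta^r/(2l)$ on the ball. Consider the pairs $(y,v)$ with $y$ in the ball and $|v-h_i(T(y))|>\eta$ for all $i$. This set belongs to a fixed family and misses the graph of $\Phi$, so each of its cells lies above or below the graph. Let $a(y)$ be the supremum of $v$ over the cells below. Then $a$ belongs to a fixed family. The excluded part of each vertical line has length at most $2l\eta$, so $\Phi-2l\eta\le a\le\Phi$.

(ii) The map $p$ is Lipschitz, since $g$ is Lipschitz and $\nabla\phi_0$ is strongly monotone. For $x$ in a ball of radius $\delta$, the minimum defining $f_\phi(x)$ may therefore be taken over one ball of radius $O(\delta)$. Replace $f$ and $\phi_0$ by their approximations and take the infimum. ∎

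The next lemma says that a member of a family obeys a power law away from boundedly many scales.

**Lemma 1.** *For each family of functions of one variable there are $C,c>0$ and a finite set $Q\subset\mathbb Q$ with the following property. Each member $a$ has a set $\Gamma\subset\mathbb R$ of at most $C$ points such that, if $\operatorname{dist}(\log_2w,\Gamma)\ge D\ge C$, then for some $q\in Q$*
$$|a(\mu w)-\mu^qa(w)|\le C2^{-cD}\mu^q|a(w)|\qquad(|\log_2\mu|\le D/2).$$

**Proof.** We use the preparation theorem of Parusiński and Lion–Rolin, as stated in [14, Theorem 2.4]. The $(\vartheta,u)$-space splits into finitely many subanalytic cylinders, with fibers that are points or open intervals. On each cylinder of the second kind,
$$a=a_0(\vartheta)|u-b(\vartheta)|^{r_0}U(\psi),\qquad \psi=\big(a_i(\vartheta)|u-b(\vartheta)|^{r_i}\big)_{i=1}^l .$$
The $r_i$ are rational, $\psi$ is bounded, and $U$ is analytic and nonzero near the closure of the range of $\psi$.

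Let $\Gamma$ consist of the numbers $\log_2|e|$, where $e\ne0$ is an endpoint of a fiber or a center $b(\vartheta)$. Then $(2^{-D}w,2^Dw)$ lies in one fiber, and either $|b|\ge2^Dw$ or $|b|\le2^{-D}w$. Let $u=\mu w$.

In the first case, $|u-b|=|b|(1+O(2^{-D/2}))$. In the second, $|u-b|=u(1+O(2^{-D/2}))$. Moreover, each coordinate of $\psi$ with $r_i\neq0$ is then $O(2^{-|r_i|D/4})$, because it is bounded at $2^{\pm3D/4}w$. In both cases $\psi$ varies by $O(2^{-cD})$. Since $\log|U|$ is Lipschitz on the range of $\psi$, the claim follows with $q=0$ or $q=r_0$. ∎

## 3 An algorithm and its convergence

Every step is safeguarded by the following procedure.

**Test$(x,A,t,\Lambda)$.** *Evaluate $F(x+Az)$ with tolerance $t/64$ at all points $z$ of $(128n)^{-1}\mathbb Z^n\cap2\Lambda\mathbb B$. Let $Y_1$ and $Y_2$ be the sets of points whose computed value exceeds the least one by at most $t/4$ and $3t/4$, respectively. Accept if $Y_2\subset\Lambda\mathbb B$ and $\operatorname{conv}Y_1$ contains a ball of radius $1/16$. In that case return $(x^+,A^+)$, where $x^++A^+\mathbb B$ is the ellipsoid of largest volume in $x+A\operatorname{conv}Y_1$.*

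We identify an affine vector field $V(z)=Mz+v$ with the matrix $\begin{pmatrix}M&v\\0&0\end{pmatrix}$. Then $\mu^V=\exp((\ln\mu)V)$ is an affine map. For a positive integer $d$ put
$$Q_d=\{l/d:\ l\in\mathbb Z,\ |l|\le d^2\},\qquad \pi_d(X)=\prod_{q\in Q_d}(X-q).$$
Let $\mathcal V_d$ be the compact set of affine fields with $\|V\|\le d$ and $\pi_d(V)=0$.

An iteration has an integer parameter $J$. Let $c_n(J)$ bound the number of its line searches and of its evaluations outside line searches. Let $J(i)$ be the largest $J\le i+1$ with $c_n(J)\le(i+1)c_n(1)$. Then $J(i)\to\infty$.

**The algorithm.**

**Step 0.** Choose any $x^0$. Run Test$(x^0,I,2^a,\Lambda)$ through an enumeration of the pairs $(a,\Lambda)$ of positive integers until it accepts. Call the output $(x^1,A_1)$, and set $t_1=2^{a-1}$ and $k=1$.

**Step 1.** Let $2^i$ be the largest power of $2$ dividing $k$. Put $J=J(i)$ and $\tau=2^{-4^i}$. Use the tolerance $\min\{t_k/64,t_k^2\}$ in this step, and compute a value $y_0$ at $x^k$. Each $\hat z\in J^{-1}\mathbb Z^n\cap17n\mathbb B$ gives a *sample* $z$, by one of two rules:

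- *Version I:* $z=\sigma\hat z$, where $\sigma$ is the step found by the line search from $x^k$ along $A_k\hat z$, with $t=t_k$.
- *Version II:* $z=\hat z$, with no line search.

Evaluate at $x^k+A_kz$, obtaining $y$ and $\xi$. Put
$$y_z=(y-y_0)/t_k,\qquad \xi_z=A_k^T\xi/t_k,\qquad \omega_z=1/(1+\|\xi_z\|).$$

**Step 2.** For every $d\le J$, every $V^0$ in a fixed finite $1/J$-net of $\mathcal V_d$, and every assignment of numbers $q_z\in Q_d$ to the samples, minimize
$$\max_z\ \omega_z\big|\langle\xi_z,V(z)\rangle-q_z(y_z-b)\big|\tag{2}$$
over $V\in\mathcal V_d$ with $\|V-V^0\|\le1/J$ and over $|b|\le2$. One minimizer of each problem gives a *candidate* $(x',A')$, defined by $x'+A'z=x^k+A_k\tau^V(z/2)$.

**Step 3.** Run Test$(x',A',\tau t_k,40n)$ on the candidates. If one is accepted, let $(x^{k+1},A_{k+1})$ be its output and set $t_{k+1}=\tau t_k/2$. Otherwise use the output of Test$(x^k,A_k,t_k,16n)$ and set $t_{k+1}=t_k/2$. Increase $k$ and return to Step 1.

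**Proposition 2.** *If Test$(x,A,t,\Lambda)$ accepts, its output is a $t/2$-frame of ratio $16n$. It accepts whenever $(x,A)$ is a $t$-frame of ratio $\Lambda$.*

**Proof.** We use normalized values. Let $e=1/64$ and let $y\ge-e$ be the least computed value. A ball of radius $1/128$ contains a lattice cube containing its center.

Suppose the test accepts, and let $D\subset\operatorname{conv}Y_1$ be a ball of radius $1/16$. The convex set $Y=\{G\le y+\frac12+e\}$ contains $D$ and $E(1/2)$. If it contained a point $z$ of norm $2\Lambda$, then $\frac78z+\frac18D$ would contain a point of $Y_2$ outside $\Lambda\mathbb B$. Hence $Y\subset2\Lambda\mathbb B$.

A lattice point in $\frac78\bar z+\frac18D$ gives $y-e\le(y+\frac14+e)/8$. So $y<1/16$ and $\operatorname{conv}Y_1\subset E(1/2)$.

All lattice points of $E(1/8)$ belong to $Y_1$. By (1), $E(1/8)$ contains a translate of $\frac18E(1/2)+\frac18D$. Thus $\operatorname{conv}Y_1$ contains a translate of $\frac18E(1/2)$. By John's theorem, a convex body lies in the $n$-fold dilate of its largest inscribed ellipsoid. This gives the ratio $16n$.

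Conversely, let $\mathbb B\subset E(1)\subset\Lambda\mathbb B$. By (1), $E(1/64)$ contains a lattice point, so $y\le1/32$ and $Y_2\subset E(1)$. Also $E(1/8)$ contains a ball of radius $1/8$, so $\operatorname{conv}Y_1$ contains one of radius $1/16$. ∎

**Theorem 1.** *Both versions are well defined, and $F(x^k)-\bar F\le t_k\le2^{1-k}t_1$. The sequence $\{x^k\}$ is bounded and its accumulation points minimize $f$. After Step 0, the first $k$ iterations use at most $C_nk$ line searches and further evaluations, where $C_n$ depends only on $n$.*

**Proof.** The pair $(x^0,I)$ is a $2^a$-frame of ratio $\Lambda$ for some $a$ and $\Lambda$, so Step 0 ends. By Proposition 2, every $(x^k,A_k)$ is a $t_k$-frame of ratio $16n$. This proves the convergence statements. A given value of $i$ occurs in at most $k2^{-i}$ of the first $k$ iterations. Their total cost is therefore at most $kc_n(1)\sum_i(i+1)2^{-i}$. ∎

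## 4 Superlinear convergence rate of the algorithm

Let $\|\cdot\|_t$ be the norm with unit ball $S(t)-S(t)$.

**Definition 3.** A level $t$ is *$(d,j)$-regular* if there is a diagonalizable matrix $M$, with eigenvalues in $Q_d$ and operator norm $\|M\|_t\le d$, such that $T_\mu x=\bar x+\mu^M(x-\bar x)$ satisfies (R1). It is *strongly* $(d,j)$-regular if (R2) holds as well. Distances are taken in $\|\cdot\|_t$, and $\mu$ ranges over the quotients of integers from $\{1,\dots,j\}$.

- **(R1)** The Hausdorff distance between $S(\mu t)$ and $T_\mu S(t)$ is at most $1/j$.
- **(R2)** If $\|x-\bar x\|_t\le20n$ and $t':=F(x)-\bar F\ge dt$, there is $q\in Q_d$ such that, for all these $\mu$, the point $T_\mu x$ is within $1/j$ of $S((1+1/j)\mu^qt')$.

We need regularity only at most levels. To avoid repeated extraction of subsequences, we take limits in an integer $N$ along a nonprincipal ultrafilter $\mathcal U$. The symbol $o(N)$ and the words "for large $N$" refer to $\mathcal U$. A *window* is a range of levels $t=2^{-s}$, $s\in[\alpha N,\beta N]$, with fixed $0<\alpha<\beta\le1$. It *avoids* a set $Z$ if $[\alpha,\beta]\cap Z=\emptyset$. Levels with $s\in\mathbb Z$ are called *dyadic*.

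**Definition 4.** $F$ is *(strongly) self-similar* if for every $\mathcal U$ there is a finite set $Z$ with the following property. For each window avoiding $Z$ there is $d$ such that, for every $j$, all but $o(N)$ dyadic levels of the window are (strongly) $(d,j)$-regular.

The point of the next lemma is that $J_0$ does not depend on $\tau$. A fixed number of samples therefore supports an arbitrarily long step.

**Lemma 2.** *For each $d$ there is $J_0$ such that, for all $J\ge J_0$ and all rational $\tau\in(0,1)$, there is $j$ with the following property. If $t_k\le1/j$ is $(d,j)$-regular (strongly, in Version II), then Steps 1 and 2, run with $J$ and $\tau$, produce a $\tau t_k$-frame of ratio $40n$.*

**Proof.** In normalized coordinates, $T_\mu=\mu^V$ with $V\in\mathcal V_{d'}$ and $d'=272n^2d$. Note that $Q_d\subset Q_{d'}$.

*First limit.* Suppose the conclusion fails for some $J\ge d'$ and some $\tau$. Take a sequence of failures with $j\to\infty$. The normalized evaluation errors tend to zero. Pass to a subsequence along which $E(1)$ tends to a body $E$, and $V$, $b=(\bar F-y_0)/t_k$ and the samples converge. By (R1), $E(\mu)\to T_\mu E$ for every rational $\mu>0$.

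The subgradient inequality at $\bar z$ gives
$$G(z)\le33n\|\xi_z\|+o(1).\tag{3}$$
So we may also assume that $\omega_z$ converges, that $\omega_z\xi_z\to\eta_z$ and $\omega_zG(z)\to\gamma_z<\infty$, and that $G(z)$ converges in $[0,\infty]$. We keep the other letters for their limits.

We claim that for some $q_z\in Q_d$ and all rational $\mu>0$,
$$\langle\eta_z,T_\mu z-z\rangle\le\gamma_z(\mu^{q_z}-1).\tag{4}$$
Suppose first that $G(z)$ has a finite limit, and let $a$ be any larger rational. Then $z\in T_aE$, so $T_\mu z$ is a limit of points of $E(\mu a)$. Multiply the subgradient inequality for these points by $\omega_z$, pass to the limit, and let $a$ decrease. This gives (4) with $q_z=1$. If $G(z)\to\infty$, which happens only in Version II, then (R2) gives (4) in the same way, along a subsequence where its exponent is constant. In this case $\omega_z\to0$.

Both sides of (4) vanish at $\mu=1$. Differentiating there gives the Euler identity
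$$\langle\eta_z,V(z)\rangle=q_z\gamma_z .$$
Thus one of the problems (2) contains the true pair $(V,b)$ and has optimal value tending to zero. Let $(V',b')$ be a limit of its computed minimizers. Then $\|V'-V\|\le2/J$. Since $q_z\omega_z=\omega_z$ in the limit,
$$\langle\eta_z,(V'-V)(z)\rangle+\omega_z(b'-b)=0\quad\text{for all samples }z.\tag{5}$$
If $V'=V$, the candidate is eventually a frame of ratio $40n$, because $E(\tau)\to T_\tau E$ and $\mathbb B\subset E\subset16n\mathbb B$. Hence $V'\ne V$.

We record two more properties of the limit. At the sample $0$ we have $\omega_0\ge1/2$, because $0\le G\le1$ on $\mathbb B$. Next, let $\mu<1$ be rational and let $\hat z\notin T_\mu E$ be a grid point. Its sample $z$ either equals $\hat z$ or lies on $[0,\hat z]$ outside the interior of $E$. Eventually $G>\mu$ at this sample, since a shortened step has $G>1$. The subgradient inequality and (3) give
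$$\langle\eta_z,z'-z\rangle\le0\quad(z'\in T_\mu E),\qquad\|\eta_z\|\ge\mu/(34n).\tag{6}$$

*Second limit.* Suppose such data exist for arbitrarily large $J$. Pass to a subsequence along which $E$ and $V$ converge and the normalized pair $(V'-V,b'-b)$ tends to some $(W,\beta)\ne0$. Let $P_q$ be the spectral projections of the limit $V$. From $\pi_{d'}(V')=\pi_{d'}(V)=0$ we get $D\pi_{d'}(V)[W]=0$. The roots of $\pi_{d'}$ are simple, so $P_qWP_q=0$ for all $q$. In particular $\operatorname{div}W=\operatorname{tr}W=0$.

Let $\mu<1$ be rational, and let $z$ be a boundary point of $T_\mu E$ with a unique outer normal $\nu$. Choose grid points that tend to $z$ and lie outside the bodies approximating $T_\mu E$. Their samples also tend to $z$, because $z\in E$ and $\mathbb B\subset E$. By (5) and (6), $\langle\nu,W(z)\rangle$ is a nonnegative multiple of $-\beta$. Its integral over the boundary is zero by the divergence theorem. Hence $W$ is tangent to $\partial(T_\mu E)$ almost everywhere.

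Write
$$T_\mu^{-1}WT_\mu=\sum_{r\ne0}\mu^rW_r,\qquad W_r=\sum_{q'-q=r}P_qWP_{q'}.$$
This field is tangent to $\partial E$ almost everywhere for every rational $\mu<1$, so each $W_r$ is tangent too. Each $W_r$ is nilpotent and therefore divergence free. For affine functions $u,v$ the divergence theorem gives $\int_E\langle\nabla(uv),W_r\rangle=0$. Thus the nilpotent operator $u\mapsto\langle\nabla u,W_r\rangle$ on affine functions is skew-symmetric in $L^2(E)$, and so it vanishes.

Hence $W=0$. Equation (5) at the sample $0$ then gives $\beta=0$, a contradiction. ∎

**Theorem 2.** *If $F$ is self-similar, then $t_k^{1/k}\to0$ in Version I. If $F$ is strongly self-similar, the same holds in Version II.*

**Proof.** The integers $s_k=-\log_2t_k$ increase strictly. Suppose $s_k\le Rk$ for some integer $R$ and infinitely many $k$. Choose $\mathcal U$ containing the set of corresponding numbers $N=Rk$. At least $N/R-O(1)$ terms of $\{s_k\}$ lie in $[0,N]$.

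Remove from $[0,1]$ open neighborhoods of the points of $Z\cup\{0\}$, of total length at most $1/(2R)$. One of the remaining windows contains, for large $N$, at least $cN$ consecutive terms, with $c>0$ fixed. Let $d$ belong to this window. Choose $i$ with $J(i)\ge J_0$ and $c2^{i-1}>1$.

At least $c2^{-i-1}N-1$ of these iterations use this $i$. By Lemma 2 and Proposition 2, all but $o(N)$ of them increase $s_k$ by at least $4^i$. The total increase within the window is then at least $c2^{i-1}N-o(N)>N$, which is impossible. ∎

It remains to prove self-similarity. Fix $\mathcal U$. The objects below are defined on a window and may depend on $N$.

A function or set-valued map of $t$ is *tame* if the window splits into $o(N)$ intervals, called pieces, on each of which it agrees with a member of one family independent of $N$. A function $u$ is *steady* if, for every $j$, all but $o(N)$ dyadic levels satisfy
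$$|u(\mu t)-u(t)|\le1/j\qquad(1/j\le\mu\le j).$$
A uniformly bounded tame function has total variation $o(N)$, so it is steady. A function that can be approximated uniformly, to any fixed accuracy, by steady functions is steady.

**Lemma 3.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be admissible and convex, with $\min\Phi=\Phi(0)=0$ and with compact sublevel sets $\Sigma(t)=\{\Phi\le t\}$.*

(i) *There is a finite set $Z$ with the following property. For each window avoiding $Z$ and each linear surjection $L:\mathbb R^m\to\mathbb R^n$, there are $\kappa>0$ and a tame matrix $A(t)$, varying by $O(2^{-\kappa N})$ on each piece, such that*
$$\operatorname{conv}\{0,e_1,\dots,e_n\}\subset A(t)^{-1}L\Sigma(t)\subset[-4,4]^n.$$

(ii) *On any window, let $\ell(t)$ be a tame vector and let $\Psi$ be admissible and convex. If $\langle\ell(t),y\rangle-\Psi(y)/t$ is bounded on $\Sigma(t)$, uniformly in $t$ and $N$, then its maximum over $\Sigma(t)$ is steady.*

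**Proof.** Let $w_i(t)$ be the largest radius of an $i$-dimensional ball in $\Sigma(t)$. Put
$$a_i(\sigma)=\lim_{\mathcal U}-N^{-1}\log_2w_i(2^{-\sigma N}).$$
This is nonnegative and nondecreasing in $i$ and $\sigma$. Let $Z$ consist of the numbers $\inf\{\sigma:a_i(\sigma)>0\}$. On a window avoiding $Z$ there are $p\in\{0,\dots,m\}$ and $\kappa>0$ such that
$$w_p\ge2^{-o(N)},\qquad m\,w_{p+1}\le2^{-\kappa N}.$$
The first condition is omitted if $p=0$, and the second if $p=m$.

Apply John's theorem to the largest $\Sigma(t)$ of the window. It follows that all these sets lie within $2^{-\kappa N}$ of one $p$-dimensional affine subspace. Let $\pi$ be the orthogonal projection onto it. The sets $\pi\Sigma(t)$ are nested, and their $p$-volumes lie between $2^{-o(N)}$ and a constant. So the window splits into $o(N)$ intervals on each of which this volume changes by a factor of at most $2$.

On one such interval, choose affine coordinates in which the closed union of the sets $\pi\Sigma(t)$ lies between $\mathbb B$ and $p\mathbb B$. Each $\pi\Sigma(t)$ then contains a ball of radius $c_m>0$. Given $\theta\in(0,1)$, a fixed grid of at most $C_\theta$ points therefore meets the projection of every set
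$$(1-\theta)y+\tfrac\theta2\Sigma(t)\subset\Sigma\big((1-\tfrac\theta2)t\big),\qquad y\in\Sigma(t).$$
For $p=0$ one point suffices. Consequently each of these sets meets a ball of radius $2^{-\kappa N}$, in the original coordinates, around a grid point.

On each ball, $\Phi$ is within $2^{-2N}$ of a member $a$ of a fixed family. Let $\Sigma_\theta(t)$ be the union over the balls of their subsets $\{a\le(1-\theta/4)t\}$. Recall that $t\ge2^{-N}$. For large $N$ the map $\Sigma_\theta$ is tame, and
$$\Sigma_\theta(t)\subset\Sigma(t),\qquad\Sigma_\theta(t)\cap\big((1-\theta)y+\theta\Sigma(t)\big)\ne\emptyset\quad(y\in\Sigma(t)).\tag{7}$$

(i) By (7), the maximum of any seminorm over $L\Sigma(t)$ is at most twice its supremum over $L\Sigma_{1/4}(t)$. In particular the latter set spans $\mathbb R^n$. Select subanalytically $n$ points of $\Sigma_{1/4}(t)$ whose images have at least half the largest possible absolute determinant. Take these images as the columns of $A(t)$. Cramer's rule gives $A(t)^{-1}L\Sigma_{1/4}(t)\subset[-2,2]^n$, and the inclusions follow. Finally, split each piece boundedly many times so that each selected point stays in one ball.

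(ii) Suppose first that the window avoids $Z$. By concavity, boundedness and (7), replacing $\Sigma(t)$ by $\Sigma_\theta(t)$ changes the supremum by $O(\theta)$. Replacing $\Psi$ by its approximations on the balls changes it by $o(1)$. The result is bounded and tame. Since $\theta$ is arbitrary, the maximum is steady. A general window is covered, up to an arbitrarily small fraction of its length, by finitely many windows avoiding $Z$. ∎

We can now prove the main result.

**Theorem 3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex with a nonempty bounded solution set. Suppose that one of the following holds.*

(a) *$F$ is admissible.*

(b) *$F(x)=\min_w\Phi(x,w)$, where $\Phi$ is admissible and convex and has compact sublevel sets.*

(c) *$F(x)=\max_y\{\langle x,Ly-b\rangle-\Phi(y)\}$, where $L$ is linear, $\Phi$ is admissible and convex, and $\Phi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.*

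(d) *$F(\bar x+u)=\bar F+h(u)+o(\|u\|^2)$, where $h$ is continuous, positively homogeneous of degree $2$, and positive for $u\neq0$.*

*Then, from every starting point, Version I satisfies*
$$\lim_{k\to\infty}\big(F(x^k)-\bar F\big)^{1/k}=0.$$
*In cases (a) and (d) so does Version II, which therefore reaches accuracy $\varepsilon$ with $o(\log(1/\varepsilon))$ evaluations in total.*

**Proof.** By Theorems 1 and 2 it suffices to prove self-similarity, and strong self-similarity in cases (a) and (d). Normalize $\bar x=0$ and $\bar F=0$.

In case (d), $S(t)/\sqrt t\to\{h\le1\}$, so (R1) holds at all small levels with $M=I/2$. Also $F=O(t)$ on $\{\|x\|_t\le20n\}$, so (R2) is void for large $d$. Case (a) is case (b) without inner variables. We treat (b) and (c) together and verify (R2) for (a) at the end.

*1. A tame normalization.* We construct, on each window avoiding a finite set, a tame $A(t)$ such that
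$$c_n\mathbb B\subset A(t)^{-1}\big(S(t)-S(t)\big)\subset C_n\mathbb B.\tag{8}$$
In case (b), translate $w$ so that $\Phi(0)=0$. Then $S(t)$ is a projection of $\Sigma(t)$, and Lemma 3(i) applies.

In case (c), $L$ is onto, because the solution set is nonempty and bounded. Use affine coordinates $y=(u,w)$ with $u=Ly-b$. Then $F$ is the conjugate of $v(u)=\min_w\Phi(u,w)$. Our normalization, which adds an affine function to $\Phi$, gives $v\ge0$ and $v(0)=0$. Translate $w$ so that $\Phi(0)=0$. Put $|u|_t=\max\langle u,S(t)-S(t)\rangle/t$. Then
$$|u|_t\le2+\frac{v(u)+v(-u)}t,\qquad\text{and}\qquad v(u)\le t|u|_t\ \text{ if }\ |u|_t\le1.\tag{9}$$
The first bound is Fenchel's inequality. For the second, $\langle u,x\rangle-F(x)\le t|u|_t$ on $S(t)$. Outside $S(t)$ this difference is nonpositive, because $tx/F(x)\in S(t)$.

For integers $C\ge1$, let $\Sigma^C(t)$ be the sublevel sets of the admissible convex function
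$$\Phi_C(u,w,w')=\Phi(u,w)/C+\Phi(-u/C,w').$$
By (9), the projection of $\Sigma^1(t)$ onto the $u$-space lies between $\{|u|_t\le\frac12\}$ and $\{|u|_t\le3\}$. Let $\hat A(t)$ be the matrix given by Lemma 3(i) for this projection. Then $A(t)=t\hat A(t)^{-T}$ satisfies (8).

Fix such a window. Write $E_t=A(t)^{-1}S(t)$ and $G_t(z)=F(A(t)z)/t$. The bodies $E_t$ are uniformly bounded and contain balls of a fixed radius. By (1) and (8), the matrix
$$H_t(\mu)=A(t)^{-1}A(\mu t)$$
and its inverse are bounded for each fixed $\mu$. As a function of $t$ it is tame, hence steady.

The number $d$ will depend only on $n$ and on finite exponent sets from Lemma 1. Suppose that, for this $d$ and some $j$, the number of dyadic levels that are not regular (strongly regular in case (a)) is not $o(N)$. Below we use countably many conditions, each of which fails at only $o(N)$ levels. Choosing the $i$th level to satisfy the first $i$ conditions, we obtain irregular levels $t_i$, with $N=N_i\to\infty$, such that:

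- each steady function used below has oscillation tending to zero on $[t_i/R,Rt_i]$, for every fixed $R$;
- for each tame function used below, the logarithmic distance from $t_i$ to the ends of its piece, and to its exceptional scales in Lemma 1, tends to infinity.

After passing to a subsequence, $H_{t_i}(\mu)\to H(\mu)$ and $E_{\mu t_i}\to E^\mu$ for all rational $\mu>0$. We show that $t_i$ is regular for large $i$, which is a contradiction.

*2. The limit $H$ is a power.* We have $H_t(\mu\mu')=H_t(\mu)H_{\mu t}(\mu')$. By steadiness, $H$ is a homomorphism on the positive rationals.

Let $\ell$ be a linear functional on matrices. On ranges exhausting $(0,\infty)$, the functions $\mu\mapsto\ell(H_{t_i}(\mu))$ are members of one family, independent of $\ell$ and $j$. Apply Lemma 1. Along a subsequence, each exceptional scale converges or escapes to infinity. Hence, for every large integer $k$, there is $q_k\in Q$ with
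$$\ell\big(H(\mu)H(2)^k\big)=\mu^{q_k}\,\ell\big(H(2)^k\big)\big(1+O(2^{-ck/2})\big)\qquad(\mu\in[1,2]\cap\mathbb Q).\tag{10}$$

Let $\zeta$ be an eigenvalue of $H(2)$, and choose $\ell$ with $\ell(H(2)^k)=\operatorname{Re}\zeta^k$. By (10) with $\mu=2$, this sequence eventually has constant sign. So $\zeta>0$, and then $\zeta=2^q$ with $q\in Q$. A nontrivial Jordan block would allow $\ell(H(2)^k)=k\zeta^k$. The ratios $\zeta(1+1/k)$ contradict the exponential error in (10). So $H(2)$ is diagonalizable.

For an eigenvector $e$ with eigenvalue $2^q$, apply (10) to $\ell(X)=\langle e',Xe\rangle$, for any $e'$ with $\langle e',e\rangle\ne0$. Then $q_k=q$ for large $k$, and $H(\mu)e=\mu^qe$. Therefore $H(\mu)=\mu^M$, where $M$ is diagonalizable with eigenvalues in $Q$. By interpolation, $M$ is a polynomial in $H(2)$ with coefficients depending only on $Q$. Thus $\|M\|$ is bounded in terms of $n$ and $Q$.

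*3. The limit $E^\mu$ does not depend on $\mu$.* In case (b), Lemma 3(ii) with $\Psi=0$ shows that the support function of $E_t$ in each rational direction is steady. This proves the claim.

In case (c), define for rational $z$ and integers $C\geq1$
$$U_{C,z}(t)=\max_{(u,w,w')\in\Sigma^C(t)}\frac{\langle A(t)z,u\rangle-\Phi(u,w)}t\ \le\ G_t(z).$$
On $\Sigma^C(t)$ we have $0\le\Phi(u,w)\le Ct$ and $v(u/C)+v(-u/C)\le t$. So $|u|_t\le3C$ by (9). By Lemma 3(ii), $U_{C,z}$ is steady.

For $R>0$, duality gives
$$G_t^R(z):=\min_{z'}\{G_t(z')+R\|z-z'\|\}=\max_{\|A(t)^Tu\|\le Rt}\frac{\langle A(t)z,u\rangle-v(u)}t .$$
This number is nonnegative, so a maximizer has $v(u)\le R\|z\|t$. It also has $|u|_t\le C_nR$ by (8). If $C\ge R(\|z\|+C_n)$, then (9) gives $v(u)/C+v(-u/C)\le t$. For such $C$,
$$G_t^R(z)\le U_{C,z}(t)\le G_t(z).$$

Suppose a rational $z$ lies in the interior of $E^\mu$ but outside $E^{\mu'}$. Since $G_t(0)=0$, there is $\delta>0$ with $G_{\mu t_i}(z)\le1-\delta$ for large $i$. On the other hand, $z$ stays a positive distance from $E_{\mu't_i}$, so $G^R_{\mu't_i}(z)\ge1$ for a fixed large $R$. This contradicts the steadiness of $U_{C,z}$, and the claim follows.

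Parts 2 and 3 give
$$A(t_i)^{-1}S(\mu t_i)=H_{t_i}(\mu)E_{\mu t_i}\to\mu^ME^1 .$$
So (R1) holds for large $i$, with the matrix $A(t_i)MA(t_i)^{-1}$. This settles (b) and (c).

*4. Condition (R2) in case (a).* By (8), the points in (R2) have the form $x=A(t)z$ with $z$ in a fixed ball. Let $z'$ be a rational point of a fixed ball that contains this ball and all $E_t$. On each piece, $A(t)z'$ moves by $O(2^{-\kappa N})$. Admissibility therefore gives $F(A(t)z')=a_{z'}(t)+o(t)$ with $a_{z'}$ tame, and one family serves for all $z'$. By Lemma 1, for each fixed $\mu$,
$$F(A(\mu t_i)z')=\mu^qF(A(t_i)z')(1+o(1))+o(t_i).\tag{11}$$
Here $q$ depends on $i$ and $z'$ but not on $\mu$, and lies in a fixed finite set.

Given $\theta>0$, a fixed finite set of such points $z'$ meets every set $(1-\theta)z+\theta E_t$. If $t'=F(x)\ge t_i$, we thus find $z'$ with $\|z'-z\|=O(\theta)$ and $F(A(t_i)z')\le t'$. By (11), the point $A(\mu t_i)z'$ lies in $S((1+1/j)\mu^qt')$ for large $i$. Its normalized position $H_{t_i}(\mu)z'$ is within $O(\theta)+o(1)$ of $\mu^Mz$. Only finitely many $\mu$ occur in (R2), so a small $\theta$ completes the proof. ∎

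We now return to the setting of [1, 2]. The map $g$ is *BD-regular* at $\bar x$ if every limit of Jacobians $\nabla g(x)$, as $x\to\bar x$, is nonsingular.

**Corollary 1.** *Let $f$ be of type (a) or (b) with $\phi_0$ admissible, or of type (c) with $\phi_0=\frac12\|\cdot\|^2$. Then Theorem 3 applies to $F=f_\phi$, with the same type. If $g$ is also BD-regular at $\bar x$, then Version II satisfies $\|x^k-\bar x\|^{1/k}\to0$. The last conclusion holds for arbitrary $f$ and $\phi$ if $g$ is BD-regular and directionally differentiable at $\bar x$, and in particular under the hypotheses of [2].*

**Proof.** Type (a) is preserved by Proposition 1. For (b), use $\Phi(z,w)+\phi_0(z-x)/\lambda$ with inner variables $(z,w)$. For (c), add $\frac\lambda2\|Ly-b\|^2$ to $\Phi$.

Under BD-regularity the matrices $\nabla g(x)$ are uniformly positive definite near $\bar x$. Thus $F-\bar F$ is comparable to $\|x-\bar x\|^2$ there. Condition (R2) is then void for large $d$, and the rate passes from values to iterates. If the Lipschitz map $g$ is directionally differentiable at $\bar x$, then $g(\bar x+u)=g'(\bar x;u)+o(\|u\|)$. Integration gives (d) with $h(u)=\frac12\langle g'(\bar x;u),u\rangle$. ∎

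**Remark.** Subgradients are used only at the samples, and can be replaced by random finite differences as in [15]. Move each sample point uniformly within a cube of side $t_k^2$. Take forward differences with step $t_k^8$ and tolerance $t_k^{12}$. Each partial derivative of $F$ is locally bounded and monotone in its own variable, so the difference quotients have mean error $O(t_k^6)$ before evaluation errors. By Markov's inequality and the Borel–Cantelli lemma, almost surely all but finitely many of the computed gradients have error at most $t_k^2$. Since $\|A_k^{-1}\|=O(1/t_k)$, the normalized samples and values move by $o(1)$, which does not affect Lemma 2. So Theorem 3 holds almost surely with function values alone.

Our last theorem concerns deterministic methods that, at each step, choose a line and learn the germ of $F$ at all of its points. This includes exact line searches and generalized Hessians.

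**Theorem 4.** *Let $n\ge2$. For each such method, and in each case below, there is a coercive convex $F$ such that $F-\bar F\ge e_k$ on the first $k$ lines, for all large $k$.*

(i) *$F$ is a strongly convex Moreau–Yosida regularization, so $\nabla F$ is BD-regular, and $e_k=c^k$ for some $c>0$.*

(ii) *$F\in C^r$, where $r<\infty$ is prescribed, and $e_k=c^k$ for some $c>0$.*

(iii) *$F\in C^\infty$, and $e_k>0$ is any prescribed sequence with $e_k^{1/k}\to0$.*

**Proof.** Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ on $\frac12\mathbb B$. Choose $\delta\le1/4$ so that, for every unit vector $e$, the Hessian of $\frac12\|z\|^2-\delta\chi(z)\langle e,z\rangle$ lies between $\frac12I$ and $\frac32I$. Put $\rho=\delta/2$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\theta\le1$ define
$$\psi_{e,\theta}(z)=\tfrac12\|z\|^2-\delta\chi(z)\langle e,z\rangle+(1-\theta)\int_{\|z-\delta e\|}^\infty u\,\zeta(u/\rho)\,du .$$
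On $\delta e+2\rho\mathbb B$ this function is radial about $\delta e$, with a nonnegative nondecreasing radial derivative. Hence it is smooth and convex on $\mathbb R^n$. It vanishes at $0$ and equals $\frac12\|z\|^2$ near the unit sphere. On $\delta e+\rho\mathbb B$ it is a constant plus $\frac\theta2\|z-\delta e\|^2$. Its derivatives on $\mathbb B$ are bounded uniformly in $e$ and $\theta$.

Fix $1=\gamma_0\ge\gamma_1\ge\dots>0$, and start with $F_0=\frac12\|x\|^2$ and $x_0=0$. Suppose that $F_k=b_k+\frac{\gamma_k}2\|x-x_k\|^2$ on $B_k=x_k+\rho^k\mathbb B$. Consider three coplanar unit vectors $e$ at mutual angles $2\pi/3$. No line meets all three balls $\delta e+\rho\mathbb B$, since their centers form a triangle of width $3\delta/2>2\rho$. So we can choose $e$ such that the $(k+1)$st line misses the ball $B_{k+1}$ centered at $x_{k+1}=x_k+\delta\rho^ke$. Define
$$F_{k+1}(x)=b_k+\gamma_k\rho^{2k}\,\psi_{e,\gamma_{k+1}/\gamma_k}\big((x-x_k)/\rho^k\big)\quad\text{on }B_k,$$
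and $F_{k+1}=F_k$ elsewhere. Answer the query with $F_{k+1}$.

The limit $F$ is convex and agrees with $F_k$ outside $B_k$, so it is consistent with all answers. We have $F(x_k)=b_k$, while $F=b_k+\frac12\gamma_k\rho^{2k}$ on $\partial B_k$. By convexity, $F-\bar F\ge\frac12\gamma_k\rho^{2k}$ outside $B_k$, and hence on the first $k$ lines. Moreover,
$$\|F_{k+1}-F_k\|_{C^l}\le C_l\,\gamma_k\rho^{(2-l)k}.$$

For (ii), take $\gamma_k=\rho^{rk}$. For (iii), take $\gamma_k=\min\{1,\sup_{l\ge k}2e_l\rho^{-2l}\}$ for $k\ge1$. Then $\gamma_k^{1/k}\to0$, so $F\in C^\infty$.

For (i), take $\gamma_k=1$. Then $F-\frac14\|\cdot\|^2$ and $\frac34\|\cdot\|^2-F$ are convex. Hence $F^*-\frac14\|\cdot\|^2$ is finite and strongly convex, where $F^*$ is the conjugate of $F$. Its conjugate $f$ is a finite convex function, and $f_\phi=F$ for $\phi_0=\frac12\|\cdot\|^2$ and $\lambda=\frac12$. ∎
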